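# How Close, How Fast: The Exact Contraction Law of Conditional Diffusion Models for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model solves an inverse problem in far fewer steps when it starts from a noised initial reconstruction. Chung, Sim and Ye attributed this to stochastic contraction, but their proof replaces the score of the data distribution by that of a single image. We determine the contraction law for the true score. For an arbitrary bounded prior, one forward diffusion and one score evaluation take the mean squared error from $\varepsilon$ to at most $\lambda^2\varepsilon+(1+\lambda)\Delta(\lambda,\sigma)$, where $\Delta$ is an explicit free energy. Optimizing over $\lambda$ and the noise level $\sigma$ gives a scalar map $\Phi$ and a rule for the starting time. We prove that $\Phi^N(\varepsilon_0)$ is the exact minimax error after $N$ steps among priors with a given free energy profile. No algorithm improves it by any constant factor, even with exponentially many score evaluations per step. A second exact law, valid for every stability modulus, shows when a better initialization turns an exponentially hard problem into an easy one.

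## 1. Introduction

An unconditional diffusion model becomes a solver for inverse problems when its reverse steps are alternated with a data consistency step [18]. Come-Closer-Diffuse-Faster (CCDF) [5], like SDEdit [14], shortens this process by starting from a noised initial estimate. With a feed-forward network supplying that estimate, as few as twenty steps can replace a thousand.

The explanation in [5] is a recursion of the form $\varepsilon^+\le\lambda^2\varepsilon+C$. Its proof takes the network to be the score of one fixed clean image [5, Lemma A.1]. This is the true score only for a point mass. For other priors a reverse step can be expansive, and the argument does not apply. The same work leaves the starting time to trial and error, and it calls the shortcut optimal without proving a lower bound.

We ask the underlying question directly: *starting from error $\varepsilon_0$, what is the smallest error that $N$ score evaluations can guarantee?* The answer has three parts.

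1. A recursion of the proposed form holds for the true score, without smoothness, log-concavity or a manifold assumption (Theorem 1).
2. Its optimized version is exact. Guidance, momentum and exponentially many particles cannot improve the guarantee (Theorem 2).
3. For individual images, an exact law holds under every stability modulus. It is attained by a step rule that does not use $\varepsilon_0$ (Theorem 3).

## 2. Background

### 2.1. Score-based Diffusion Models

Let $\mu$ be a prior with bounded support $S\subset\mathbb R^n$. For $z\in\mathbb R^n$ and $\sigma>0$, define
$$\nu_{z,\sigma}(dx')\propto e^{-|x'-z|^2/2\sigma^2}\mu(dx').$$
Its mean is the denoiser $D_\sigma(z)$, and the true score is $(D_\sigma(z)-z)/\sigma^2$. Differentiation gives
$$\nabla D_\sigma(z)=\operatorname{Cov}(\nu_{z,\sigma})/\sigma^2. \tag{1}$$
An exact reverse SDE started at $(z,\sigma)$ ends in a sample of $\nu_{z,\sigma}$. Throughout, $\xi$ denotes a fresh standard Gaussian vector.

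### 2.2. Discrete Conditional Samplers

Let $P$ be the orthogonal projection onto the measured subspace, and let $A=I-P$. The ground truth is $X\sim\mu$. We observe $y\in\operatorname{range}P$, which is $PX$, possibly corrupted by square-integrable noise. Except in Theorem 3, we assume that the mutual information $\mathcal I=I(X;y)$ is finite. This is automatic for digital images, and also for Gaussian measurement noise.

An *estimate* is a square-integrable vector $x$ with $Px=y$, computed from $y$ and independent randomness. Its error is
$$\varepsilon(x)=\mathbb E|A(x-X)|^2 .$$
For noiseless measurements this is the whole mean squared error.

In variance exploding coordinates, a reverse step followed by the data consistency map $x\mapsto Ax+y$ reads
$$x_{i-1}=x_i+\omega_iA\big(D_{\sigma_i}(x_i)-x_i\big)+\rho_iA\xi . \tag{2}$$
SMLD and DDPM have $\omega_i=1-\sigma_{i-1}^2/\sigma_i^2$. DDIM has $\omega_i=1-\sigma_{i-1}/\sigma_i$ and $\rho_i=0$.

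## 3. Main Contribution

### 3.1. The Relaxed CCDF Algorithm

Starting from an estimate $x_0$, each step diffuses the current estimate forward, denoises it once, and moves along the unmeasured part of the correction:
$$z=x+\sigma A\xi,\qquad d=A\big(D_\sigma(z)-x\big),\qquad x^+=x+\omega d. \tag{3}$$
The relaxation $\omega$ may exceed one.

At each step we choose $(\sigma,\omega)$ greedily, to minimize $\varepsilon(x^+)$:
$$\omega=\frac{\mathbb E\langle X-x,d\rangle}{\mathbb E|d|^2},\qquad \sigma\ \text{ maximizes }\ \frac{(\mathbb E\langle X-x,d\rangle)^2}{\mathbb E|d|^2}. \tag{4}$$
These are averages over the data distribution, so the schedule is fixed before any test image is seen. In particular, *the starting time is the noise level at which the denoiser's correction is most correlated with the error of the initial estimate.*

### 3.2. The Contraction Law

All proofs are in the Supplementary Material. For $0<\lambda\le1$ and a competing image $x'$, put
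$$q_\lambda(x')=|A(x'-X)|^2-\lambda\big(|Px'-y|^2-|PX-y|^2\big).$$
This is large when $x'$ is far from the truth but fits the data almost as well. The weight that the prior gives to such images is measured by the free energy
$$\Delta(\lambda,\sigma)=2\lambda\sigma^2\Big[\mathcal I+\mathbb E\log\int e^{q_\lambda(x')/(2\lambda\sigma^2)}\mu(dx')\Big]. \tag{5}$$
Large $\sigma$ increases the information term, while small $\sigma$ lets improbable competitors dominate the integral. We call $\Delta(\lambda)=\inf_\sigma\Delta(\lambda,\sigma)$ the *profile* of the problem.

**Lemma 1.** *The profile is convex on $(0,1]$, and*
$$0\le\Delta(\lambda)\le\mathbb E\max_{x'\in S}q_\lambda(x').$$

**Theorem 1 (Stochastic contraction).** *For every estimate $x$ and all $0<\lambda\le1$, $\sigma>0$ and $0\le\omega\le1+\lambda$, step (3) satisfies*
$$\varepsilon(x^+)\le\big(1-\omega(1-\lambda)\big)\,\varepsilon(x)+\omega\,\Delta(\lambda,\sigma). \tag{6}$$
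*The same holds with $z=x$. Define*
$$\Phi(e)=\min\Big\{e,\ \inf_{0<\lambda\le1}\big[\lambda^2e+(1+\lambda)\Delta(\lambda)\big]\Big\}, \tag{7}$$
*and let $\Phi^N$ be its $N$-fold iterate. If $\varepsilon(x_0)\le\varepsilon_0$ and each greedy choice is optimal to within $\gamma/N$, then*
$$\varepsilon(x_N)\le\Phi^N(\varepsilon_0)+\gamma .$$

The forward noise in (3) contributes no additive term to (6), and the algorithm never has to compute $\Delta$. Taking $z=x$ covers the unmodified samplers (2):
$$\varepsilon(x_{i-1})\le\big(1-\omega_i(1-\lambda)\big)\varepsilon(x_i)+\omega_i\Delta(\lambda,\sigma_i)+\rho_i^2\operatorname{Tr}A .$$

We next compare (3) with all other algorithms. A *query* is an arbitrary pair $(z,\sigma)$. The algorithm may ask for an exact sample of $\nu_{z,\sigma}$, or for $D_\sigma(z)$ up to an error of norm $e^{-cn}$. In the lower bounds, these errors are generated by a randomized rule that does not see $X$.

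An *$N$-round algorithm* receives $y$ and makes $N$ successive batches of at most $e^{cn}$ queries, with unlimited computation between batches. By (1), samples also give estimates of Jacobians, so gradient guidance is included.

**Theorem 2 (Shortest path).** *Let $\bar\Delta:(0,1]\to[0,\infty]$ be convex, for example the profile of any problem, and define $\Phi$ from $\bar\Delta$ by (7). Fix $\varepsilon_0,\gamma>0$ and $N\ge1$. There is $c>0$ such that, for all large $n$, there are a projection $P$ and a random finitely supported prior on $\mathbb R^n$ with the following properties, where $x_0=y=PX$.*

1. *Every realization has $\varepsilon(x_0)\le\varepsilon_0+\gamma$ and $\Delta(\lambda)\le\bar\Delta(\lambda)+\gamma/\lambda$ for all $\lambda$.*
2. *Every $N$-round algorithm has error at least $\Phi^N(\varepsilon_0)-\gamma$, averaged over the realization.*

*The same statement holds for algorithms with $e^{cn}$ rounds, with $\lim_k\Phi^k(\varepsilon_0)$ in place of $\Phi^N(\varepsilon_0)$.*

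The slack in item 1 changes the bound (6) for a fixed schedule by $O(\gamma)$. As $\gamma\to0$, the two theorems therefore identify $\Phi^N(\varepsilon_0)$ as the minimax error, for every profile and every $N$.

### 3.3. The Value of Coming Closer

The profile averages over images and includes competitors at all distances. A finer law applies to individual images. Let $y=PX$, and let $\Omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Call $X$ *$\Omega$-stable* if
$$|A(x'-X)|^2\le\Omega\big(|P(x'-X)|^2\big)\quad\text{for all }x'\in S.$$
This includes Lipschitz, Hölder and logarithmic stability. It also includes non-unique solutions, for which $\Omega(0)>0$.

Put $g(v)=(v-\Omega(v))_+$ and
$$\Psi(e)=\max_{0\le v\le e}\Big\{v-g(v)-\frac{g(v)^2}{4(e-v)}\Big\}. \tag{8}$$
Here $0/0=0$, and a positive number divided by zero is $+\infty$. Call $e$ a *barrier* if $\Omega(e)\ge e$. The barriers are the fixed points of $\Psi$, and $\Psi^N(\varepsilon_0)$ decreases to the largest barrier in $[0,\varepsilon_0]$.

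The optimal step uses the part of the correction that data consistency discards. Given a tolerance $\delta>0$, compute $D=D_\sigma(x+\sigma\xi)$, $d=A(D-x)$ and $v=|P(D-x)|^2$. Then set
$$x^+=x+\Big(1+\frac{(v-\Omega(v)-2\delta)_+}{2|d|^2}\Big)d, \tag{9}$$
with $x^+=x$ if $d=0$.

**Theorem 3.** *Fix $\Omega$, $\varepsilon_0,\gamma>0$ and $N\ge1$.*

*(a) Suppose $\varepsilon_0$ is not a barrier. Take $\delta$ small enough in terms of these data, and then $\sigma$ small enough, depending also on $\delta$, $n$ and $\operatorname{diam}S$. For every prior, outside an event of probability $\gamma$, $N$ steps of (9) give*
$$|x_N-X|^2\le\Psi^N(\varepsilon_0)+\gamma$$
*whenever $X$ is $\Omega$-stable and $|x_0-X|^2\le\varepsilon_0$. If $\varepsilon_0$ is a barrier, $x_0$ itself meets this bound.*

*(b) Let $\Omega'$ be continuous, nondecreasing and unbounded, with $\Omega'>\Omega$ on $(0,\infty)$. There are $c>0$ and, for all large $n$, a projection and a random finitely supported prior such that the following holds for every $N$-round algorithm. With probability at least $1-\gamma$, $X$ is $\Omega'$-stable, $x_0=y$ satisfies $|x_0-X|^2\le\varepsilon_0$, and the output satisfies*
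$$|\hat X-X|^2\ge\Psi^N(\varepsilon_0)-\gamma.$$
*The same holds for $e^{cn}$ rounds, with the largest barrier in $[0,\varepsilon_0]$ in place of $\Psi^N(\varepsilon_0)$. If $\Omega$ is subadditive, every point of the support is $\Omega'$-stable.*

## 4. Applications

### 4.1. Super-resolution and MRI

For a fixed low-pass filter or Fourier mask and noiseless data, suppose that for some $0<\lambda<1$,
$$|A(x-x')|^2\le\lambda|P(x-x')|^2+\Delta_0\qquad\text{for all }x,x'\in S.$$
Put $e_*=\Delta_0/(1-\lambda)$. For $\Omega(v)=\lambda v+\Delta_0$ and $e\ge e_*$, the maximum in (8) is attained at $v=e_*+2\lambda(e-e_*)/(1+\lambda)$. It equals $e_*+\lambda^2(e-e_*)$.

This $\Omega$ is subadditive. By Theorem 3, the minimax error for $\varepsilon_0\ge e_*$ is
$$e_*+\lambda^{2N}(\varepsilon_0-e_*).$$
By Lemma 1 and (6), the fixed relaxation $\omega=1+\lambda$ also attains it as $\sigma\to0$. When $\Delta_0=0$, reducing the error by a factor $r>1$ takes $\log r/(2\log(1/\lambda))$ rounds, up to rounding. This is the minimum path length sought in [5, Theorem 2].

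### 4.2. Inpainting

Let $\mu$ be any discrete prior on $[0,1]^n$ with entropy $H$. Each pixel is missing independently with probability $\tau<1/2$, and is otherwise observed exactly. Choose $\tau/(1-\tau)<\lambda<1$, and set
$$\vartheta=1-\tau-\tau/\lambda,\qquad \sigma^2=1/(\lambda\vartheta).$$

For $u=(x_i'-X_i)^2/2\sigma^2\le\lambda\vartheta/2$, averaging over the mask turns the $i$th factor of the exponential in (5) into
$$\tau e^{u/\lambda}+(1-\tau)e^{-u}\le1-\vartheta u+2u^2/\lambda\le1 .$$
Since $\mathcal I\le H$, Jensen's inequality bounds the average of $\Delta(\lambda,\sigma)$ by $2H/\vartheta$. With $\omega=1+\lambda$, the error averaged over masks is therefore at most
$$\lambda^{2N}\varepsilon_0+\frac{2H}{\vartheta(1-\lambda)} .$$
The prior may give positive mass to every 8-bit image. Projection onto its support then only rounds pixel values, so the positive noise level is essential here.

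### 4.3. Dependence on the Initial Error

Take $\Omega(v)=v/2+v^2$. If $\varepsilon_0<1/2$, the error falls geometrically to zero. If $\varepsilon_0>1/2$, even $e^{cn}$ queries guarantee no improvement. A slightly better feed-forward network can thus change the complexity from exponential to logarithmic.

For Hölder stability, $\Omega(v)=Cv^\alpha$ with $0<\alpha<1$, every $e\le C^{1/(1-\alpha)}$ is a barrier, although the data determine $X$ uniquely.

## 5. Discussion

The closest upper bounds concern projected gradient methods on arbitrary sets, due to Blumensath [2] and Golbabaee and Davies [9]. In Section 4.1 with $\Delta_0=0$, the bound in [9] contracts the squared error by $\lambda$ per step, whereas the exact rate is $\lambda^2$. Their comparison of the projected point with the truth is the zero-noise form of our first proof step. At positive noise we use a change of measure familiar from PAC-Bayesian analysis [4].

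Recovery guarantees for diffusion priors are known for subspaces [17], convex sets and low-rank Gaussian mixtures [13], sparse priors [12], and warm starts under local log-concavity [20]. Theorem 1 needs none of these structures. Posterior sampling is known to be intractable in general [3, 11], but those results do not determine the error attainable with a given budget.

Several ingredients have earlier sources. Fresh noise at every step is used in [21], and rule (9) is modeled on Polyak's step size [16]. Describing minimax error by a modulus follows [6]. Revealing one random direction per round is a standard technique in optimization [15, 19], and [10] proves exact optimality of gradient descent under related one-point conditions. Here the answers must come from one prior at all noise levels, and the hidden image must be a typical sample of that prior.

### 5.1. Limitations

The results concern reconstruction error, not posterior sampling or FID. Optimality is minimax over a class. A particular prior may be easier, and further structure, such as a two-sided restricted isometry at a low sampling rate, can be exploited.

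The lower bounds are query bounds, and $c$ depends on the fixed parameters, including $N$ and $\gamma$. Rule (4) uses population averages, whose estimation we do not analyze. Rule (9) uses a small noise level.

A learned denoiser adds at most $|\omega|$ times its root mean square error at the queried points to $\sqrt{\varepsilon(x^+)}$. Accuracy on the training distribution alone does not control that quantity.

## 6. Conclusion

The contraction recursion behind CCDF holds for the true score once its constant is replaced by a free energy. With greedy noise levels and over-relaxation, it gives the exact minimax trade-off between initial error, number of steps and final error.

# Supplementary Material

## A. Mathematical Preliminaries

We use three standard facts.

**Gibbs variational formula [7].** For bounded measurable $f$ on $S$ and $\theta>0$,
$$\theta\log\int e^{f/\theta}d\mu=\max_\pi\Big\{\int f\,d\pi-\theta\,\mathrm{KL}(\pi\|\mu)\Big\}. \tag{A.1}$$
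The maximum is over probability measures and is attained at $\pi\propto e^{f/\theta}\mu$.

**Minimax theorem [8].** Let $F(a,\lambda)$ be real valued, continuous and convex in $a$ on a compact interval, and concave in $\lambda$ on an interval. Then $\min_a\sup_\lambda F=\sup_\lambda\min_aF$.

**Spherical caps [1].** If $u$ is uniform on the unit sphere of $\mathbb R^\ell$, then for fixed $h$ and $\chi>0$,
$$\Pr\big(|\langle h,u\rangle|>\chi|h|\big)\le2e^{-\ell\chi^2/2}. \tag{A.2}$$

Let $\pi_y$ be the law of $X$ given $y$, so that $\mathbb E\,\mathrm{KL}(\pi_y\|\mu)=\mathcal I$.

*Proof of Lemma 1.* Put $\theta=2\lambda\sigma^2$. Since $q_\lambda$ is affine in $\lambda$, (A.1) shows that (5) is jointly convex in $(\lambda,\theta)$. Its infimum over $\theta>0$ is therefore convex.

Taking $\pi=\pi_y$ in (A.1) gives $\Delta(\lambda,\sigma)\ge\mathbb E\int q_\lambda\,d\pi_y\ge0$, because the two misfit terms have equal expectations. Finally,
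$$\Delta(\lambda,\sigma)\le2\lambda\sigma^2\mathcal I+\mathbb E\max_Sq_\lambda, \tag{A.3}$$
and we let $\sigma\to0$. ∎

## B. Proof of Theorem 1

Write $z=x+\zeta$, where $\zeta=\sigma A\xi$ or $\zeta=0$, and let $\nu=\nu_{z,\sigma}$. By (A.1), $\nu$ minimizes
$$\int|x'-z|^2d\pi+2\sigma^2\mathrm{KL}(\pi\|\mu).$$
Compare it with $\pi_y$. Since $X$ and $z$ are conditionally independent given $y$,
$$\mathbb E\int|x'-z|^2d\nu+2\sigma^2\,\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\mathbb E|X-z|^2+2\sigma^2\mathcal I. \tag{B.1}$$
A second application of (A.1), with $f=q_\lambda$ and $\theta=2\lambda\sigma^2$, gives
$$\mathbb E\int q_\lambda\,d\nu-2\lambda\sigma^2\,\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\Delta(\lambda,\sigma)-2\lambda\sigma^2\mathcal I. \tag{B.2}$$

Add $\lambda$ times (B.1) to (B.2). The relative entropies and the information terms cancel. Because $Pz=y$, the measured coordinates cancel too, leaving
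$$\mathbb E\int\big(|A(x'-X)|^2+\lambda|A(x'-z)|^2\big)d\nu\le\lambda\,\mathbb E|A(X-z)|^2+\Delta(\lambda,\sigma).$$
Put $w=A(X-x)$ and $V=\operatorname{Tr}(A\operatorname{Cov}\nu)$. Separating mean and variance gives
$$\mathbb E\big[|w-d|^2+\lambda|d-\zeta|^2+(1+\lambda)V\big]\le\lambda\,\mathbb E\big[|w|^2+|\zeta|^2\big]+\Delta(\lambda,\sigma).$$

If $\zeta=\sigma A\xi$, Gaussian integration by parts and (1) give $\mathbb E\langle d,\zeta\rangle=\mathbb EV$. If $\zeta=0$, this inner product vanishes. In both cases $(1+\lambda)\mathbb EV\ge2\lambda\,\mathbb E\langle d,\zeta\rangle$, since $\lambda\le1$. Therefore
$$2\,\mathbb E\langle w,d\rangle\ge(1-\lambda)\mathbb E|w|^2+(1+\lambda)\mathbb E|d|^2-\Delta(\lambda,\sigma).$$
Expanding $\varepsilon(x^+)=\mathbb E|w-\omega d|^2$, we obtain
$$\varepsilon(x^+)\le\big(1-\omega(1-\lambda)\big)\varepsilon(x)+\omega\Delta(\lambda,\sigma)-\omega(1+\lambda-\omega)\mathbb E|d|^2 .$$
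This proves (6).

The choices $\omega=0$ and $\omega=1+\lambda$ show that $\inf_{\sigma,\omega}\varepsilon(x^+)\le\Phi(\varepsilon(x))$. Since $\Phi$ is nondecreasing and 1-Lipschitz, the last assertion follows by induction. ∎

## C. Proof of Theorem 2

We place a sequence of decoys near the truth, so that round $j$ can reveal nothing deeper than the $j$th decoy. Two further components protect against distant queries and against large noise levels.

### C.1. Chains

A *chain* consists of numbers $e_0\ge\dots\ge e_N>0$ and
$$0\le a_j\le p_j:=\sqrt{e_{j-1}-e_j}\qquad(1\le j\le N),$$
with $a_j>0$ for $j\ge2$. Define
$$v_j=e_{j-1}-a_j^2,\qquad r_j=e_j+(p_j-a_j)^2 .$$
Since $v_{j+1}<e_j\le v_j$, we have $v_1>\dots>v_N>0$. Also set $p_{N+1}=a_{N+1}=\sqrt{e_N}$ and $v_{N+1}=0$. A chain is *flat* if $N=1$ and $e_1=e_0$.

All squared distances scale together, so the construction assumes $e_0=1$.

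### C.2. The Prior

Fix $\beta\in(0,1/3)$ and an integer $K\ge1$. Take $\kappa\in(0,1)$ so small that
$$\tilde v_j=v_j-(N+1-j)\kappa,\qquad1\le j\le N+1,$$
is strictly decreasing. Put $L=2K^2+16$. Let $m$ be a large multiple of $N+1$, and let $M=12Lm$.

A point has three measured parts: an *address* in $\mathbb R^M$, an *offset* in $\mathbb R^N$ and a *marker* in $\mathbb R^{m+1}$. Its unmeasured part lies in $\mathbb R^m$, which is split into $N+1$ equal blocks. Padding with zeros gives every large dimension $n$, with $m=\Theta(n)$.

**Addresses.** Take a maximal $K$-separated subset of the ball of radius $R_0=6KM/\beta$ about the origin of $\mathbb R^M$. Draw a uniform point of this ball, and let the address $\alpha$ be its nearest point in the subset. By maximality, the two are within distance $K$.

Call $\alpha$ *interior* if $|\alpha|\le R_0-5K$. This has probability at least $(1-6K/R_0)^M\ge1-\beta$.

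**Decoys and leaves.** Independently for every address, draw independent uniform unit vectors $u_1,\dots,u_{N+1}$, one in each block. These are the only randomness in the choice of prior. For $1\le j\le N+1$ and $s\in\{\pm1\}^N$, define
$$h_j=\sum_{i<j}p_iu_i+a_ju_j,\qquad b_j(s)_i=\mathbf 1_{\{i\ge j\}}\,s_i\sqrt{\tilde v_i-\tilde v_{i+1}}.$$
The point $(\alpha,b_j(s),0,h_j)$ has *depth* $j$. The single point of depth $N+1$ is the *leaf* at $\alpha$, and the others are *decoys*. We have $|h_j|\le1$, $|h_{N+1}|=1$, and
$$|b_j(s)|^2+|h_j|^2=1-(N+1-j)\kappa. \tag{C.1}$$

**Guards.** Let $\mathcal F$ be a maximal 1-separated subset of the unit sphere of $\mathbb R^m$. Then $|\mathcal F|\le3^m$, and for every $h$ there is $f\in\mathcal F$ with $\langle f,h\rangle\ge|h|/2$. The *guards* are the points
$$\big(\alpha,\ b_j(s),\ \pm K(f,1),\ 4f\big),\qquad1\le j\le N+1,\quad s\in\{\pm1\}^N,\quad f\in\mathcal F.$$

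Given the address, $X$ is the leaf with probability $1-\beta$. It is a decoy or a guard with probability $\beta/2$ each, with all indices uniform. Put $\eta=\beta/(4(N+1)2^N)$. Each decoy has conditional mass at least $\eta$, and each guard has conditional mass at least $\eta3^{-m}$.

Every support point satisfies $|Ax|\le4$. If two support points have different unmeasured parts, then either $|P(x-x')|\ge K$, or they have the same address and depths $i<k$. In the latter case,
$$|P(x-x')|^2\ge v_i-v_k-N\kappa,\qquad|A(x-x')|^2=r_i-v_k. \tag{C.2}$$
The inequality comes from offset coordinates $i,\dots,k-1$. The equality follows from
$$|h_k-h_i|^2=(p_i-a_i)^2+e_i-e_{k-1}+a_k^2.$$

### C.3. Deeper Points Are Invisible

Set $\chi=\min\{\kappa/(8L(N+1)),\sqrt\beta\}$. Fix an interior address $\alpha$, with its vectors $u_i$. Let $\mathcal H_j$ be the set of points at $\alpha$ of depth greater than $j$.

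**Lemma C.1.** *Let $1\le j\le N$. Suppose that $h=Az$ satisfies*
$$|\langle h,u_i\rangle|\le\chi|h|\quad\text{for all }i\ge j. \tag{C.3}$$
*Then, for every $\sigma>0$,*
$$\nu_{z,\sigma}(\mathcal H_j)\le(N+1)2^N\eta^{-1}e^{-\kappa m/4}.$$

*Proof.* Put $t=\sigma^{-2}$. The posterior weight of a point $x$ is proportional to
$$\mu(x)\exp\big(t\langle z,x\rangle-t|x|^2/2\big).$$
There are at most $(N+1)2^N$ points in $\mathcal H_j$. Fix one, $x$, of depth $k>j$. We show that its posterior mass is at most $\eta^{-1}e^{-\kappa m/4}$.

*Case 1: $t|h|\ge L(t+m)$.* Take a guard with the same address and offset as $x$, and with $\langle f,h\rangle\ge|h|/2$. Choose the sign of its marker to have nonnegative inner product with the marker part of $z$. Its exponent exceeds that of $x$ by at least
$$t(2|h|-|h|)-tL/2\ge Lm.$$
Thus $x$ has posterior mass at most $\eta^{-1}3^me^{-Lm}\le\eta^{-1}e^{-m}$.

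*Case 2: Case 1 fails and $t\ge m$.* Now $|h|\le2L$. Take the decoy of depth $j$ at $\alpha$ whose signs agree with those of $x$ in coordinates $i\ge k$, and with those of $z$ in coordinates $j\le i<k$. This choice does not decrease the offset's inner product with $z$.

The vector $h_k-h_j$ is a combination of $u_j,\dots,u_k$ with coefficients in $[0,1]$. Hence (C.3) gives
$$|\langle h,h_k-h_j\rangle|\le2L(N+1)\chi\le\kappa/4.$$
By (C.1), the decoy's squared norm is smaller than that of $x$ by at least $\kappa$. Its exponent is therefore larger by at least $t\kappa/4$, so $x$ has posterior mass at most $\eta^{-1}e^{-\kappa m/4}$.

*Case 3: Case 1 fails and $t<m$.* Now $t|h|\le2Lm$. Let $z_0$ be the address part of $z$. Let $o$ lie on the segment from $\alpha$ to $z_0$, at distance $\min\{|z_0-\alpha|,3K\}$ from $\alpha$.

Since $\alpha$ is interior, $B(o,2K)$ lies inside the ball used to draw addresses. The cell of $\alpha$ lies in $B(\alpha,K)$. Comparing volumes, the addresses $\alpha'\in B(o,3K)$ have total prior mass at least $2^M$ times that of $\alpha$. Each satisfies $|z_0-\alpha'|\le\max\{|z_0-\alpha|,3K\}$, so
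$$|z_0-\alpha'|^2\le|z_0-\alpha|^2+9K^2.$$

At each such address, take the point with the same depth and offset as $x$. It has the same conditional mass, and its unmeasured part has the same norm. Its exponent is lower than that of $x$ by at most
$$2t|h|+9K^2t/2\le7Lm.$$
Summing over these addresses bounds the posterior mass of $x$ by $2^{-M}e^{7Lm}\le e^{-m}$. ∎

### C.4. One Level per Round

**Lemma C.2.** *There is $c>0$ such that the following holds for large $m$. For every $N$-round algorithm, with probability at least $1-3\beta$, $X$ is a leaf and*
$$|A(\hat X-X)|^2\ge(1-\beta)e_N.$$
*For a flat chain this holds for algorithms with $e^{cn}$ rounds.*

*Proof.* We first reduce to sample queries. Answer a denoiser query by averaging $\lceil e^{5cn}\rceil$ posterior samples. If this average is farther than $e^{-cn}$ from $D_\sigma(z)$, return the exact value instead. Every answer then has the required accuracy.

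The support has diameter $O(n)$, so by Chebyshev's inequality the replacement has probability $O(n^2e^{-3cn})$ per query. There are at most $e^{2cn}$ queries. Up to probability $o(1)$, we may therefore assume that the algorithm uses only samples, at most $e^{8cn}$ of them, in the same number of rounds.

With probability at least $1-2\beta$, $X$ is the leaf at an interior address $\alpha$. Condition on this event, on $\alpha$, and on the vectors at all other addresses. The observation $y$ is now fixed, while $u_1,\dots,u_{N+1}$ at $\alpha$ remain independent and uniform.

Consider a modified experiment in which round $j$ is answered from $\nu_{z,\sigma}$ conditioned on the complement of $\mathcal H_j$. This law involves only $u_1,\dots,u_j$. Consequently, the queries of round $j$ are independent of $u_j,\dots,u_{N+1}$, and the output is independent of $u_{N+1}$.

By (A.2), each query in the modified experiment violates (C.3) with probability $e^{-\Theta(m)}$ at most. When (C.3) holds, Lemma C.1 bounds the total variation distance between the true and modified answers by $e^{-\Theta(m)}$. Couple the answers one at a time. For small $c$, a union bound shows that the two experiments agree with probability $1-o(1)$.

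Let $\hat h$ be the last unmeasured block of the modified output. By (A.2), $|\langle\hat h,u_{N+1}\rangle|\le\chi|\hat h|$ with probability $1-o(1)$. On this event,
$$|\hat h-\sqrt{e_N}\,u_{N+1}|^2\ge|\hat h|^2-2\chi\sqrt{e_N}\,|\hat h|+e_N\ge(1-\chi^2)e_N\ge(1-\beta)e_N.$$

For a flat chain, $h_1=0$. Remove $\mathcal H_1$ in every round. The whole modified experiment is then independent of $u_1$ and $u_2$, and the same argument applies. ∎

### C.5. Choosing the Chain

Let $e>0$, $e'=\Phi(e)$ and $p=\sqrt{e-e'}$. We claim that some $a\in[p/2,p]$ satisfies
$$e'+(p-a)^2-\lambda(e-a^2)\le\bar\Delta(\lambda)\quad\text{for all }\lambda\in(0,1]. \tag{C.4}$$
This is trivial if $\bar\Delta\equiv\infty$. Otherwise, on the interval where $\bar\Delta$ is finite, the left side minus the right side is
$$F(a,\lambda)=(1-\lambda)e-2ap+(1+\lambda)a^2-\bar\Delta(\lambda).$$
It is convex in $a$ and concave in $\lambda$. Its minimum in $a$ is attained at $p/(1+\lambda)\in[p/2,p]$ and equals
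$$\frac{e'-\lambda^2e}{1+\lambda}-\bar\Delta(\lambda),$$
which is nonpositive by (7). The minimax theorem proves (C.4).

Now let $e_j=\Phi^j(\varepsilon_0)$. If $e_N=0$, a point mass at the origin proves the theorem. If the sequence is strictly decreasing, (C.4) supplies $a_j>0$ at each step. Otherwise $e_N$ is a fixed point, and we use the flat chain at that value. For the assertion about $e^{cn}$ rounds, use the flat chain at $\lim_k\Phi^k(\varepsilon_0)$, which is a fixed point by continuity. A zero limit is again trivial.

In every case the chain satisfies $r_j-\lambda v_j\le\bar\Delta(\lambda)$ for all $j$ and $\lambda$. Rescale so that its first term is 1. The initial error is then at most $1+16\beta$.

If $X$ is a leaf, (C.2) gives $q_\lambda\le\bar\Delta(\lambda)+N\kappa$ on its decoys. At every other support point distinct from $X$,
$$q_\lambda\le64-\lambda K^2\le\frac{32^2}{\lambda K^2}.$$
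If $X$ is not a leaf, $q_\lambda\le64$ everywhere. Lemma 1 now gives
$$\Delta(\lambda)\le\bar\Delta(\lambda)+N\kappa+\frac{32^2}{\lambda K^2}+64\beta .$$
By (A.3), this bound is approached at noise levels common to all realizations, since the law of $y$ does not depend on the vectors $u_i$.

By Lemma C.2, every algorithm has mean squared error at least $(1-3\beta)(1-\beta)$ times the last term of the chain. Take $\beta$ and $\kappa$ small and $K$ large, and undo the scaling. ∎

## D. Proof of Theorem 3

The expression in (8) is upper semicontinuous in $(v,e)$, so its maximum is attained. The map $\Psi$ is nondecreasing and upper semicontinuous. It satisfies $0\le\Psi(e)\le e$, with $\Psi(e)=e$ exactly at barriers. Hence its iterates decrease to the largest barrier in $[0,\varepsilon_0]$.

Let $g_\delta$ and $\Psi_\delta$ correspond to $\Omega_\delta=\Omega+2\delta$. Upper semicontinuity holds jointly in $(v,e,\delta)$. Together with monotonicity, induction on $N$ gives
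$$\limsup_{\delta\downarrow0}\Psi_\delta^N(\varepsilon_0+\delta)\le\Psi^N(\varepsilon_0). \tag{D.1}$$

### D.1. Upper Bound

**The denoiser at small noise.** Let $R=\operatorname{diam}S$, $z=x+\sigma\xi$ and $D=D_\sigma(z)$. Conditionally on $x$, Gaussian integration by parts and (1) give
$$\mathbb E\operatorname{dist}(D,S)^2\le\mathbb E\operatorname{Tr}\operatorname{Cov}(\nu_{z,\sigma})=\sigma\,\mathbb E\langle\xi,D\rangle\le\sigma R\sqrt n. \tag{D.2}$$

Put $H_X=-\log\mu(B(X,\sigma))$. In (A.1), compare $\nu_{z,\sigma}$ with $\mu$ conditioned on this closed ball. With Jensen's inequality, this gives
$$|D-z|^2\le(|X-z|+\sigma)^2+2\sigma^2H_X,$$
and hence
$$|D-x|\le|X-x|+\sigma\big(2|\xi|+1+\sqrt{2H_X}\big). \tag{D.3}$$
The support can be partitioned into at most $(1+4R/\sigma)^n$ cells of diameter at most $\sigma$. The entropy of this partition bounds $\mathbb EH_X$, so $\mathbb EH_X\le n\log(1+4R/\sigma)$.

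Thus $\operatorname{dist}(D,S)$ and the last term of (D.3) tend to zero in probability as $\sigma\to0$, uniformly over priors and iterates. Put $w=X-x$, which lies in the range of $A$. Apply stability to a point of $S$ nearest to $D$, and use uniform continuity of $\Omega$ on bounded intervals.

For small $\sigma$, outside an event of probability $\gamma$, the following therefore holds at all $N$ steps. If $X$ is $\Omega$-stable and $|w|^2\le\varepsilon_0$, then
$$|w-d|^2\le\Omega(v)+\delta,\qquad v+|d|^2\le|w|^2+\delta. \tag{D.4}$$

**One step.** If $d=0$, then (D.4) forces $g_\delta(v)=0$. We may therefore put $\ell=g_\delta(v)/(2|d|^2)$, with $0/0=0$. Insert (D.4) into the identity
$$|w-(1+\ell)d|^2=(1+\ell)|w-d|^2-\ell|w|^2+\ell(1+\ell)|d|^2$$
to obtain
$$|X-x^+|^2+\delta\le\Omega_\delta(v)-\frac{g_\delta(v)^2}{4|d|^2}. \tag{D.5}$$

**Iteration.** Let $\bar e_k=\Psi_\delta^k(\varepsilon_0+\delta)$. Choose $\delta$ small enough that $\bar e_0$ is not a barrier of $\Omega_\delta$. Let $b$ be the largest barrier of $\Omega_\delta$ in $[0,\bar e_0]$. Continuity gives $\Omega_\delta(b)=b$, and monotonicity gives $\bar e_k\ge b$ for all $k$.

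Suppose inductively that $|w|^2+\delta\le\bar e_k$. Then (D.4) applies and gives $v+|d|^2\le\bar e_k$.

- If $g_\delta(v)>0$, then $\Omega_\delta(v)=v-g_\delta(v)$ and $0<|d|^2\le\bar e_k-v$. The right side of (D.5) is at most $\Psi_\delta(\bar e_k)=\bar e_{k+1}$.
- If $g_\delta(v)=0$, then $v$ is a barrier, so $v\le b$. The right side is at most $\Omega_\delta(b)=b\le\bar e_{k+1}$.

This completes the induction, and (D.1) proves part (a).

### D.2. Lower Bound

Put $e_j=\Psi^j(\varepsilon_0)$. As before, we may assume $e_N>0$. If $e_N$ is a barrier, use the flat chain at that value, for which $r_1=v_1\le\Omega(v_1)$. The flat chain at the largest barrier also handles $e^{cn}$ rounds.

Otherwise $[e_N,\varepsilon_0]$ contains no barrier. Let $v_j$ maximize (8) at $e=e_{j-1}$. Then $v_j<e_{j-1}$. Setting $a_j=\sqrt{e_{j-1}-v_j}>0$, we find from (8) that
$$p_j=a_j+\frac{g(v_j)}{2a_j},\qquad r_j=v_j-g(v_j)\le\Omega(v_j).$$
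These numbers form a chain. Build the prior of Section C.2 from it, rescaling the moduli along with the chain.

In both cases $r_j<\Omega'(v_j)$. For small $\kappa$, continuity gives $r_j\le\Omega'(v_j-N\kappa)$. Choose $K$ with $\Omega'(K^2)\ge64$. By (C.2), every leaf is $\Omega'$-stable, and its initial squared error is the first term of the chain. Lemma C.2 with small $\beta$ proves the lower bound.

Finally, suppose $\Omega$ is subadditive. By (C.2), only pairs of decoys at depths $i<k\le N$ remain to be checked, and a flat chain has none. In the other case $v_k\in[e_N,e_0]$ is not a barrier, so
$$r_i-v_k\le\Omega(v_i)-\Omega(v_k)\le\Omega(v_i-v_k)<\Omega'(v_i-v_k).$$
For small $\kappa$, these finitely many strict inequalities absorb the loss $N\kappa$ in (C.2). Every support point is therefore $\Omega'$-stable. ∎
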